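\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,thmtools,thm-restate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\dep}{\mathord{=}}
\newcommand{\loc}{\mathord{\doteq}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\vv}{\mathsf{v}}

\title{Local Approximate Functional Dependencies---Implication Is Tractable Below One Half and Undecidable at One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate dependence atom allows a given fraction of a team to violate a functional dependency. Its truth depends on variables that it does not mention, and Fr\"ohlich, H\"aggblom, Hirvonen and Hirvonen (2026) suggested studying a local variant. We consider implication over finite teams for the local atom in which both the team and the violations are counted in the projection to the variables of the atom. This atom bounds the strength of a soft functional dependency, a statistic used in query optimisation. For finite sets of premises that have only approximations below $\frac12$, or that contain no constancy atoms, we give a complete axiomatisation in all arities and, for rational approximations, a polynomial-time algorithm. Rules with unboundedly many premises are necessary, even for unary atoms. The threshold $\frac12$ is sharp. A single constancy atom with approximation $\frac12$, which says that one variable has at most two values, makes implication $\Pi^0_1$-complete, even if all other approximations are arbitrarily small. The unrestricted problem therefore has no recursively enumerable axiomatisation.
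\end{abstract}

\section{Introduction}

Reasoning about functional dependencies has been well understood since the work of Codd \cite{codd} and Armstrong \cite{armstrong}: a few rules derive all consequences, and implication can be tested efficiently. The same holds for the dependence atoms of team semantics \cite{vaananen07}. Real data often satisfy a dependency only up to exceptions. Kivinen and Mannila \cite{km} proposed several ways of measuring the exceptions, and V\"a\"an\"anen \cite{vaananen17} turned one of them into the approximate dependence atom.

Fr\"ohlich, H\"aggblom, Hirvonen and Hirvonen \cite{fhhh} showed that V\"a\"an\"anen's rules for this atom are incomplete, although they suffice for unary atoms with rational approximations. They suggested looking at other ways of measuring the error. One of these is a \emph{local} variant, which compares the error with the projection of the team to the variables of the atom. They observed that transitivity then fails, so that new rules are needed already in the unary case. H\"aggblom \cite{haggblom} met the same obstacle for local versions of approximate inclusion.

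We study the atom that holds in a team $X$ when V\"a\"an\"anen's atom holds in the projection of $X$. It says that
\[
|X[x]|\ \ge\ (1-p)\,|X[xy]|,
\]
where $|X[u]|$ is the number of distinct values of $u$. The ratio $|X[x]|/|X[xy]|$ is known in databases as the strength of a soft functional dependency \cite{cords}, or the measure $\rho$ \cite{parciak}. Our definition differs in one respect from the formula in \cite{fhhh}, which counts the removed assignments in the whole team. That formula still depends on other variables, and we explain in Section~\ref{sec:def} why locality forces the change. Our results concern the fully local atom only.

We find a sharp threshold for implication from finite sets of premises over finite teams.
\begin{itemize}
\item Suppose that all premises have approximation below $\frac12$, or that none is a constancy atom. Then a few simple rules and one schema, the chain rule, are complete for all arities and all real approximations. For rational approximations, implication is decidable in polynomial time (Theorem~\ref{thm:complete}). Rules with a bounded number of premises cannot replace the schema (Proposition~\ref{prop:kary}).
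\item If one premise is a constancy atom with approximation $\frac12$, implication is undecidable (Theorem~\ref{thm:undec}). In database terms, one Boolean column makes it impossible to decide what follows from functional dependencies and soft functional dependencies, however close to $1$ their strengths are.
\end{itemize}

The chain rule is related to the cycle rules for unary inclusion dependencies \cite{ckv} and marginal distribution equivalences \cite{hirvonen}, which also come from comparing cardinalities. Inequalities between products of projection sizes, with no dependencies assumed, are decidable in polynomial time \cite[Proposition 3.1]{bag}. Approximate implication for entropic error measures is studied in \cite{ks}. To our knowledge, neither an axiomatisation nor the decidability of implication was known for the measure considered here.

The closest undecidability result is due to Li \cite{li}. It concerns conditional independence with one binary random variable, and it also uses that variable to build tori for a tiling problem. In Li's setting, independence forces the tori to be complete. Our atoms control the grid only through global counts, so we must allow damaged grids. The main work is to show that damage always costs at least as much as it gains.

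\section{Definitions}\label{sec:def}

A \emph{team} over a finite set $D$ of variables is a finite set $X$ of assignments with domain $D$. Order and repetition of variables will not matter, so we identify tuples of variables with subsets of $D$ and write $xy$ for $x\cup y$. We write $X[x]$ for the set of restrictions to $x$ of the assignments in $X$. In particular, $|X[\emptyset]|=1$ when $X$ is nonempty.

The dependence atom $\dep(x,y)$ holds in $X$ if any two assignments that agree on $x$ also agree on $y$. For $0\le p\le 1$, the approximate atom $\dep_p(x,y)$ of \cite{vaananen17} holds in $X$ if $\dep(x,y)$ can be made true by removing at most $p|X|$ assignments.

\begin{definition}
Let $0\le p\le1$. A team $X$ satisfies the \emph{local approximate dependence atom} $\loc_p(x,y)$ if $X[xy]\models\dep_p(x,y)$.
\end{definition}

A largest subteam of $X[xy]$ satisfying $\dep(x,y)$ has exactly one assignment for each value of $x$. Hence
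\[
X\models\loc_p(x,y)\quad\text{if and only if}\quad |X[x]|\ge(1-p)\,|X[xy]|.
\]
We identify $\loc_0(x,y)$ with $\dep(x,y)$ and call such atoms \emph{exact}. An atom is \emph{unary} if $|x|=|y|=1$. If $x$ is empty, it is a \emph{constancy atom}, written $\loc_p(y)$. Thus $\loc_{1/2}(z)$ says that $z$ takes at most two values.

An atom is \emph{local} if its truth depends only on the projection of the team to its variables. The variant in \cite{fhhh} permits the removal of $p|X[xy]|$ assignments from $X$ itself, and is not local in this sense. For $p=\frac12$ it holds in the team with rows $(0,0)$ and $(0,1)$ over $x,y$, but fails when a third variable is used to duplicate both rows. On teams with domain $xy$, that variant coincides with both $\dep_p(x,y)$ and $\loc_p(x,y)$. So $\loc_p(x,y)$ is the only local atom that agrees with either of the earlier atoms on such teams.

From now on, all atoms are of the form $\loc_p(x,y)$. We write $\Sigma\models\tau$ if every team satisfying all atoms in $\Sigma$ satisfies $\tau$. By locality, it suffices to consider teams over the variables that occur in $\Sigma\cup\{\tau\}$. A rule is \emph{sound} if, in each of its instances, the premises entail the conclusion.

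\section{Chain Rule}

We begin with an example of how local atoms interact.

\begin{example}\label{ex}
The team in Table~\ref{tab} has $|X[x]|=|X[xw]|=|X[wy]|=4$, $|X[w]|=3$ and $|X[xy]|=|X[xwy]|=6$. It satisfies $\dep(x,w)$ and $\loc_{1/4}(w,y)$, but neither $\loc_{1/4}(x,y)$ nor $\loc_{1/4}(xw,y)$. So transitivity fails, and we may not even add variables on the left.

On the other hand, cycles have new consequences. If a team satisfies $\loc_p(x,w)$, $\loc_p(w,y)$ and $\loc_p(y,x)$, then
\[
|X[x]|\ge(1-p)|X[w]|\ge(1-p)^2|X[y]|\ge(1-p)^3|X[xy]|,
\]
so it satisfies $\loc_r(x,y)$ for $r=1-(1-p)^3$.
\end{example}

\begin{table}[ht]
\centering
\caption{The team of Example~\ref{ex}.}\label{tab}
$\begin{array}{cccc}
\toprule
 & x & w & y\\
\midrule
s_0&0&0&0\\
s_1&0&0&1\\
s_2&1&0&0\\
s_3&1&0&1\\
s_4&2&2&2\\
s_5&3&3&3\\
\bottomrule
\end{array}$
\end{table}

\begin{definition}
The system $\mathbf L$ consists of the following rules.
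\begin{enumerate}[label=(L\arabic*)]
\item $\dep(xy,x)$.
\item $\loc_1(x,y)$.
\item If $\dep(x,y)$, then $\dep(xu,yu)$.
\item If $\dep(x,y)$ and $\dep(y,u)$, then $\dep(x,u)$.
\item If $\loc_p(x,y)$ and $p\le q\le 1$, then $\loc_q(x,y)$.
\item If $\dep(x)$ and $\loc_p(x,y)$ with $p<\frac12$, then $\dep(y)$.
\item (Chain rule, $k\ge1$.) If $\loc_{p_i}(u_i,v_i)$ for $1\le i\le k$, and
\[
\dep(x,u_1),\qquad \dep(u_iv_i,u_{i+1})\ \text{ for }1\le i<k,\qquad \dep(u_kv_k,xy),
\]
then $\loc_r(x,y)$, where $1-r=\prod_{i=1}^k(1-p_i)$.
\end{enumerate}
\end{definition}

Rules L1, L3 and L4 are Armstrong's rules for exact atoms. We write $\vdash_{\mathbf L}$ for derivability in $\mathbf L$.

\begin{restatable}{prop}{propSound}\label{prop:sound}
The system $\mathbf L$ is sound.
\end{restatable}

\section{Completeness Theorem}

We prove completeness for sets of premises that bound the number of values of a variable only by making it constant. The precise condition is as follows.

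\begin{definition}
Let $\Sigma$ be a finite set of atoms over $D$. Let $C$ be the least subset of $D$ such that $v\subseteq C$ whenever $\loc_p(u,v)\in\Sigma$, $u\subseteq C$ and $p<\frac12$. We call $\Sigma$ \emph{tame} if $v\subseteq C$ also holds whenever $\loc_p(u,v)\in\Sigma$, $u\subseteq C$ and $p<1$.
\end{definition}

If all approximations in $\Sigma$ are below $\frac12$, then $\Sigma$ is tame. It is also tame if it contains no constancy atom, since then $C=\emptyset$.

\begin{restatable}{thm}{thmComplete}\label{thm:complete}
Let $\Sigma$ be a finite tame set of atoms, and let $\tau$ be any atom. Then $\Sigma\models\tau$ if and only if $\Sigma\vdash_{\mathbf L}\tau$. For rational approximations written in binary, this can be decided in polynomial time.
\end{restatable}

The counterexample teams come from a description of the possible projection sizes. Call $F\subseteq D$ \emph{closed} if $C\subseteq F$ and, for every exact atom $\dep(u,v)\in\Sigma$, $u\subseteq F$ implies $v\subseteq F$. Closed sets are preserved by intersections, and $C$ is the least one. Let $\cl(u)$ be the least closed set containing $u$, and let $\mathcal F$ be the family of closed sets other than $C$. Up to scaling and an arbitrarily small error, monotonicity is the only constraint on the sizes of the projections to these sets.

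\begin{restatable}{lem}{lemRealise}\label{lem:realise}
Let $f\colon\mathcal F\to[0,\infty)$ be monotone with respect to inclusion, and let $\eta>0$. There are a team $X$ over $D$ and a number $\lambda>0$ such that $X$ is constant on $C$, satisfies the exact atoms of $\Sigma$, and has $\bigl|\lambda|X[F]|-f(F)\bigr|<\eta$ for all $F\in\mathcal F$.
\end{restatable}

To refute an underivable atom $\loc_p(x,y)$, we assign to each closed set $F$ the best bound on $|X[F]|/|X[x]|$ that a chain provides. This is analogous to the use of least derivable approximations in \cite{vaananen17,fhhh}. Adding a small constant to these bounds makes the inequalities of the approximate premises strict, and the lemma then supplies a team.

The theorem also lets us show that an infinite schema is unavoidable. The proof uses the closure method of \cite{cfp}.

\begin{restatable}{prop}{propKary}\label{prop:kary}
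Let $k\in\mathbb N$ and $0<p<1$. No system of sound rules with at most $k$ premises each derives all unary consequences of all finite sets of unary atoms with approximation $p$.
\end{restatable}

\section{Undecidability}

The simplest set that is not tame is $\{\loc_{1/2}(z)\}$. It has consequences of a new kind, such as $|X[uz]|\le2|X[u]|$ for every $u$. Our main result shows that no effective set of further rules can account for this one atom.

\begin{restatable}{thm}{thmUndec}\label{thm:undec}
The implication problem for finite sets of atoms with rational approximations is $\Pi^0_1$-complete. For every fixed rational $0<\varepsilon\le\frac18$, it remains so when the conclusion is unary with approximation $5\varepsilon-4\varepsilon^2$ and the premises consist of
\begin{itemize}
\item exact atoms $\dep(u,v)$ with $1\le|u|\le2$ and $|v|=1$,
\item unary atoms with approximation $3\varepsilon$ or $4\varepsilon$, and
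\item a single constancy atom $\loc_{1/2}(z)$ with $|z|=1$.
\end{itemize}
\end{restatable}

All premises here have approximation at most $\frac12$, and only one is a constancy atom. So both sufficient conditions for tameness given above are sharp. The constancy atom can even be made exact, by replacing it with $\dep(z')$ and $\loc_{1/2}(z',z)$ for a new variable $z'$.

We reduce from a tiling problem. A \emph{Wang tile} is a unit square with a colour on each of its four sides, and one colour is called white. A \emph{framed rectangle} for a finite set $T$ of tiles is a nonempty rectangle filled with unrotated copies of tiles from $T$, such that touching sides have the same colour and all outer sides are white. We use the following standard result, which is proved by letting the rows spell out a halting computation.

\begin{fact}[see \cite{gr,yang}]\label{fact}
It is $\Sigma^0_1$-complete to decide whether a finite set of Wang tiles has a framed rectangle.
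\end{fact}

The reduction has three ingredients. First, exact atoms and the two-valued variable turn a team into a bipartite graph with four matchings, whose edges may carry labels describing tiles. Second, projection sizes measure how far this graph is from a fully labelled grid. Four variables $b$ detect squares that fail to close, and a family of variables $a$ detects missing labels. The labels are stored in a Hadamard code, so that the counts do not depend on how often each tile is used, apart from a small bonus for corner tiles. Third, if there is no framed rectangle, every corner can be charged to a defect of the grid, with boundedly many corners per defect. The bonuses then never outweigh the defects. If there is a framed rectangle, repeating it on a torus earns bonuses without any defect.

\begin{restatable}{cor}{corUndec}\label{cor}
\leavevmode
\begin{enumerate}[label=(\alph*)]
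\item No sound and complete proof system for atoms with rational approximations has a recursively enumerable derivability relation.
\item It is undecidable whether a given homogeneous linear inequality with integer coefficients between projection sizes holds in all teams that satisfy given functional dependencies and have at most two values for one given variable.
\end{enumerate}
\end{restatable}

\section{Conclusion and Future Work}

For premises with approximations below $\frac12$, local approximate dependence has a complete calculus and an efficient decision procedure in all arities. At $\frac12$, the atoms can say that a variable is Boolean, and no effective calculus remains. This contrasts with exact dependencies, for which Armstrong's rules are complete even if all variables are Boolean.

Several questions remain. Our reduction uses exact atoms with two variables on the left, so it leaves open the case of unary atoms together with arbitrary constancy atoms. It also uses an unbounded number of approximate premises, and we do not know whether a fixed number suffices. Theorem~\ref{thm:undec} does not exclude an algorithm that computes the best entailed approximation up to a prescribed error. Finally, our results do not cover the non-local variant of \cite{fhhh} described in Section~\ref{sec:def}.

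\appendix
\section{Proofs}

We prove the results in the order in which they were stated, except that Lemma~\ref{lem:realise} precedes the theorem that uses it.

\propSound*
\begin{proof}[Proof of Proposition~\ref{prop:sound}]
The empty team satisfies every atom, so let $X$ be nonempty. Rules L1--L5 are immediate. The premises of L6 give $1=|X[x]|>\frac12|X[xy]|$, so $|X[xy]|=1$. For L7, note that $\dep(u,v)$ implies $|X[u]|\ge|X[v]|$. Therefore
\[
|X[x]|\ge|X[u_1]|\ge(1-p_1)|X[u_1v_1]|\ge(1-p_1)|X[u_2]|\ge\dots\ge\prod_{i=1}^k(1-p_i)\cdot|X[xy]|.\qedhere
\]
\end{proof}

\lemRealise*
\begin{proof}[Proof of Lemma~\ref{lem:realise}]
We may assume that $\mathcal F\neq\emptyset$, so that $D\in\mathcal F$. The \emph{agreement set} of two assignments is the set of variables on which they agree. Call a nonempty team \emph{admissible} if all its agreement sets are closed. Equivalently, it is constant on $C$ and satisfies the exact atoms of $\Sigma$.

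We use two operations familiar from the construction of Armstrong relations \cite{armstrong,fagin}. To form the \emph{sum} of admissible teams $X$ and $X'$, rename their values so that they coincide on $C$ and are disjoint on all other variables, and take the union. The only new agreement set is $C$. So the sum is admissible, and its projection to $F\in\mathcal F$ has size $|X[F]|+|X'[F]|$. The \emph{power} $X^k$ consists of the assignments $w\mapsto(s_1(w),\dots,s_k(w))$ with $s_1,\dots,s_k\in X$. Its agreement sets are intersections of closed sets, so it is admissible, and $|X^k[F]|=|X[F]|^k$.

Let $\mathcal K\subseteq\mathbb R^{\mathcal F}$ be the topological closure of the set of vectors $(\lambda|X[F]|)_{F\in\mathcal F}$ with $X$ admissible and $\lambda>0$. Sums realise all positive rational combinations of the vectors $(|X[F]|)_{F\in\mathcal F}$ up to scaling, so $\mathcal K$ is a convex cone. We must show that $f\in\mathcal K$.

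Let $\mathcal U\subseteq\mathcal F$ be nonempty and upward closed. For each $F\in\mathcal F\setminus\mathcal U$ we have $F\ne D$, so there is a two-element team whose assignments have agreement set $F$. Let $Z$ be the sum of these teams and a one-element team. If $F\in\mathcal F\setminus\mathcal U$, then $|Z[F]|<|Z|$. If $F\in\mathcal U$, then $F$ is contained neither in $C$ nor in a member of $\mathcal F\setminus\mathcal U$, so $|Z[F]|=|Z|$. Hence the vectors $(|Z^k[F]|/|Z|^k)_{F\in\mathcal F}$ converge to the indicator function of $\mathcal U$, which thus lies in $\mathcal K$.

Finally, let $t_1<t_2<\dots$ be the positive values of $f$, and let $t_0=0$. Then $f$ is the sum over $i$ of $t_i-t_{i-1}$ times the indicator function of the upward closed family $\{F\mid f(F)\ge t_i\}$. So $f\in\mathcal K$.
\end{proof}

\thmComplete*
\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $\tau$ be $\loc_p(x,y)$, and let $D$ contain the variables of $\Sigma\cup\{\tau\}$. By L2 we may assume that $p<1$. Put $c=1/(1-p)$. Armstrong's rules and L6 derive $\dep(C)$ from $\Sigma$. Hence they derive $\dep(u,v)$ whenever $v\subseteq\cl(u)$.

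A \emph{chain} to a closed set $F$ is a sequence of atoms $\loc_{p_i}(u_i,v_i)\in\Sigma$, $1\le i\le k$, with all $p_i<1$, such that
\[
u_1\subseteq\cl(x),\qquad u_{i+1}\subseteq\cl(u_iv_i)\ \text{ for }i<k,\qquad F\subseteq\cl(u_kv_k).
\]
Its \emph{cost} is $\prod_i 1/(1-p_i)$. The empty sequence counts as a chain of cost $1$ to every closed $F\subseteq\cl(x)$. If an atom occurs twice in a chain, we can shorten the chain without increasing its cost. So a least cost exists whenever a chain exists. We show that both $\Sigma\models\tau$ and $\Sigma\vdash_{\mathbf L}\tau$ are equivalent to
\begin{equation}\label{eq:chain}
\text{there is a chain to $\cl(xy)$ of cost at most $c$.}
\end{equation}

Suppose that \eqref{eq:chain} holds. If the chain is empty, then $\dep(x,y)$ is derivable, and L5 gives $\tau$. Otherwise L7 and L5 give $\tau$. By soundness, $\Sigma\models\tau$.

Suppose that \eqref{eq:chain} fails. Then $y\not\subseteq\cl(x)$. We construct a team that satisfies $\Sigma$ but not $\tau$. By tameness, every team that is constant on $C$ satisfies all premises $\loc_r(u,v)$ with $u\subseteq C$. So we need only consider premises with $u\not\subseteq C$ and $r<1$.

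If $x\subseteq C$, then $y\not\subseteq C$. Take more than $c$ assignments, any two of which agree exactly on $C$. For $u\not\subseteq C$ we have $|X[u]|=|X|$, so the premises hold. Since $|X[x]|=1$ and $|X[xy]|>c$, the atom $\tau$ fails.

Now let $x\not\subseteq C$. For $F\in\mathcal F$, let $g(F)$ be the minimum of $c+1$ and the costs of all chains to $F$. The function $g$ is monotone, $g(\cl(x))=1$, and $g(\cl(xy))>c$. For every premise $\loc_r(u,v)$ under consideration,
\[
(1-r)\,g(\cl(uv))\le g(\cl(u)).
\]
This is clear if $g(\cl(u))=c+1$. Otherwise it follows by appending the premise to a cheapest chain to $\cl(u)$. Let $f=g+\gamma$ for a sufficiently small constant $\gamma>0$. Then
\[
(1-p)f(\cl(xy))>f(\cl(x))\qquad\text{and}\qquad (1-r)f(\cl(uv))<f(\cl(u))
\]
for all of these premises with $r>0$. These finitely many inequalities are strict and homogeneous. By Lemma~\ref{lem:realise} they remain true with $|X[F]|$ in place of $f(F)$, for some team $X$ that is constant on $C$ and satisfies the exact premises. In this team $|X[u]|=|X[\cl(u)]|$ for all $u$. Thus $X\models\Sigma$ and $X\not\models\tau$.

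The set $C$ and closures can be computed in polynomial time. Condition \eqref{eq:chain} is then a shortest path problem on the atoms of $\Sigma$, with multiplicative weights of at least $1$. Dijkstra's algorithm solves it using products of at most $|\Sigma|+1$ of these weights, and such products have polynomial length.
\end{proof}

\propKary*
\begin{proof}[Proof of Proposition~\ref{prop:kary}]
Let $n>\max\{k,2\}$ and $\Sigma=\{\sigma_i\mid i\in\Z_n\}$, where $\sigma_i$ is $\loc_p(w_i,w_{i+1})$ and the variables $w_i$ are distinct. Let $\tau$ be $\loc_r(w_0,w_{n-1})$ with $1-r=(1-p)^n$. The chain $\sigma_0,\dots,\sigma_{n-1}$ shows that $\Sigma\models\tau$.

Suppose that a proper subset $\Sigma'$ of $\Sigma$ entails an atom $\loc_q(x,y)$ with $q<1$ and $y\not\subseteq x$. The set $\Sigma'$ is tame, and every set of variables is closed. So \eqref{eq:chain} gives a nonempty chain from $\Sigma'$ to $xy$, and its cost shows that $q\ge p$. If its last atom is $\sigma_j$, then $\emptyset\ne x\subsetneq xy\subseteq\{w_j,w_{j+1}\}$.

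In a chain, $\sigma_i$ can only be followed by $\sigma_i$ or $\sigma_{i+1}$. If $x=\{w_{j+1}\}$, the chain starts with $\sigma_{j+1}$ and must use all of $\Sigma$ to reach $\sigma_j$, which is impossible. Hence $x=\{w_j\}$ and $xy=\{w_j,w_{j+1}\}$. The atom is therefore entailed by $\sigma_j$ alone. Since $n\ge3$, it is not $\tau$.

Let $\Delta$ be the set of all atoms, of any arity and in any variables, that are entailed by some single $\sigma_i$. Atoms with $q=1$ or $y\subseteq x$ are valid and belong to $\Delta$. By the above, $\Delta$ contains all consequences of proper subsets of $\Sigma$, and $\tau\notin\Delta$. Any $k$ members of $\Delta$ follow from a proper subset of $\Sigma$. Hence $\Delta$ is closed under every sound rule with at most $k$ premises. As $\Sigma\subseteq\Delta$, such rules cannot derive $\tau$ from $\Sigma$.
\end{proof}

\thmUndec*
\begin{proof}[Proof of Theorem~\ref{thm:undec}]
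Finite counterexamples can be enumerated and checked, so the problem is in $\Pi^0_1$. For hardness, fix $\varepsilon$ and put $q=5\varepsilon-4\varepsilon^2$, so that
\[
1-q=(1-4\varepsilon)(1-\varepsilon).
\]
Given a finite set $T$ of Wang tiles, we compute a set $\Sigma$ of the stated form such that $\Sigma\models\loc_q(x,y)$ if and only if $T$ has no framed rectangle. By Fact~\ref{fact}, this suffices.

\medskip\noindent\textbf{Step 1: Conditions on equivalence relations.}
As in \cite{cks}, we read each variable as the equivalence relation of agreeing on that variable. A \emph{term} is built from variables using $\wedge$, which denotes intersection, and $\vee$, which denotes the least equivalence relation containing both arguments. A \emph{condition} $\alpha\le u$ says that the relation of the term $\alpha$ is contained in that of the variable $u$.

We translate a condition $\alpha\le u$ into exact atoms. Take a new variable $w_\beta$ for each compound subterm $\beta$ of $\alpha$, and let $w_\beta=\beta$ if $\beta$ is a variable. For $\beta=\beta_1\wedge\beta_2$, take the atom $\dep(w_{\beta_1}w_{\beta_2},w_\beta)$. For $\beta=\beta_1\vee\beta_2$, take $\dep(w_{\beta_1},w_\beta)$ and $\dep(w_{\beta_2},w_\beta)$. Finally, take $\dep(w_\alpha,u)$.

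If these atoms hold, then by induction the relation of $\beta$ is contained in that of $w_\beta$, so the condition holds. Conversely, if the condition holds, we satisfy the atoms by letting the value of $w_\beta$ be the $\beta$-class of the assignment.

\medskip\noindent\textbf{Step 2: The construction.}
Add to $T$ all tiles obtained by repainting some white sides of a tile in one new colour. This does not change whether a framed rectangle exists, since the new colour can be painted white again. If one exists, there is now one with no white inner side.

Let $H$ be the set of pairs $(t,t')\in T^2$ such that the east side of $t$ matches the west side of $t'$, the two south sides are both white or both non-white, and the same holds for the two north sides. Let $V$ be the set of pairs $(t,t')$ such that the north side of $t$ matches the south side of $t'$, the two west sides are both white or both non-white, and the same holds for the two east sides. A \emph{corner tile} is a tile whose west and south sides are white.

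A \emph{type} is a triple $(t,i,j)\in T\times\Z_4\times\Z_4$. There are four \emph{ports}: the horizontal ports $\hh_0,\hh_1$ and the vertical ports $\vv_0,\vv_1$, with subscripts read modulo $2$. A \emph{label} is a set of two types of one of the following forms:
\begin{align*}
&\{(t,i,j),(t',i+1,j)\}\ \text{ with }(t,t')\in H, &&\text{which has port }\hh_i,\\
&\{(t,i,j),(t',i,j+1)\}\ \text{ with }(t,t')\in V, &&\text{which has port }\vv_j.
\end{align*}
The port is well defined because $1\ne-1$ in $\Z_4$. A \emph{corner label} is a label in which a corner tile occurs.

Choose a power of two $m\ge512$ such that $4m$ exceeds the number of labels. Let $\Omega$ be a vector space over $\mathbb F_2$ with $4m$ elements. Assign distinct linear hyperplanes of $\Omega$ to the labels. Let $W_\ell$ be the hyperplane of $\ell$, with one further point added if $\ell$ is a corner label. The \emph{codewords} of $\ell$ are the translates $W_\ell+g$ for $g\in\Omega$. They have $2m+1$ elements for corner labels and $2m$ elements otherwise. Translates of distinct hyperplanes meet in $m$ points, so codewords of distinct labels have at most $m+2$ points in common.

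We use the variables $x,y,z$, a variable $e_\pi$ for each port $\pi$, a variable $c_\ell$ for each label $\ell$, and the sets of variables
\[
A=\{a_{\pi\omega}\mid \pi\text{ a port},\ \omega\in\Omega\},\qquad
B=\{b_{hv}\mid h\in\{\hh_0,\hh_1\},\ v\in\{\vv_0,\vv_1\}\}.
\]
Thus $|A|=16m$ and $|B|=4$. We impose the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item $e_\pi\wedge z\le y$ for every port $\pi$, and $e_\pi\wedge e_{\pi'}\le y$ for distinct ports $\pi,\pi'$.
\item $e_h\vee e_v\le b_{hv}$ for every $b_{hv}\in B$.
\item $a_{\pi\omega}\le e_\pi$ for all $\pi,\omega$; \ $c_\ell\le e_\pi$ if $\ell$ has port $\pi$; \ and $c_\ell\wedge c_{\ell'}\le y$ for $\ell\ne\ell'$.
\item Let $\pi$ be a port and let $S\subseteq\Omega$ with $|S|>m+2$. If $S$ lies in a codeword of a label $\ell$ with port $\pi$, which is then unique, we impose $\bigwedge_{\omega\in S}a_{\pi\omega}\le c_\ell$. Otherwise we impose $\bigwedge_{\omega\in S}a_{\pi\omega}\le y$.
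\item $(c_\ell\vee c_{\ell'})\wedge z\le y$ whenever $\ell\cap\ell'=\emptyset$.
\item For all labels $\ell_1,\ell_2,\ell_3$ with three different ports and a common type,
\[
\bigl(((c_{\ell_1}\vee c_{\ell_2})\wedge z)\vee c_{\ell_3}\bigr)\ \wedge\ \bigl(((c_{\ell_2}\vee c_{\ell_3})\wedge z)\vee c_{\ell_1}\bigr)\ \le\ y.
\]
\end{enumerate}
Let $\Gamma$ consist of the translations of these conditions and the atoms $\dep(y,u)$ for every variable $u$, including $x$ and the auxiliary variables. Put
\[
\Sigma=\Gamma\cup\{\loc_{1/2}(z)\}\cup\{\loc_{3\varepsilon}(b,y)\mid b\in B\}\cup\{\loc_{4\varepsilon}(x,a)\mid a\in A\}.
\]
We consider teams over exactly these variables. In a team satisfying $\Gamma$, the relation of $y$ is therefore equality. Write $d(u)=|X[y]|-|X[u]|=|X|-|X[u]|$.

\medskip\noindent\textbf{Step 3: The graph of a team.}
Let $X\models\Gamma\cup\{\loc_{1/2}(z)\}$. By C1, distinct members of an $e_\pi$-class have different values of $z$, so each class has at most two elements. Call the two-element classes the \emph{edges of port $\pi$}. The edges form a simple bipartite graph $G$ on $X$. Every edge has exactly one port, and every vertex has at most one edge of each port.

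An edge \emph{has label $\ell$} if it is a class of $c_\ell$. By C3, an edge has at most one label, and that label has the same port as the edge. The \emph{weight} of an edge of port $\pi$ is the number of $\omega\in\Omega$ for which it is a class of $a_{\pi\omega}$. The graph has three properties.
\begin{enumerate}[label=(P\arabic*)]
\item An unlabelled edge has weight at most $m+2$. An edge with a corner label has weight at most $2m+1$, and every other edge has weight at most $2m$.
\item If two labelled edges have a common end, their labels intersect.
\item There is no path with three edges whose labels have different ports and a common type.
\end{enumerate}
For P1, suppose that the weight exceeds $m+2$, and apply C4 to the set $S$ of all $\omega$ counted by it. Since the ends of the edge are distinct, $S$ lies in a codeword of a label, and the edge has that label.

For P2, the other ends of two distinct such edges are distinct and agree on $z$. Disjoint labels would therefore violate C5.

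For P3, let $s_0s_1s_2s_3$ be such a path, with labels $\ell_1,\ell_2,\ell_3$ in this order. The term $(c_{\ell_1}\vee c_{\ell_2})\wedge z$ relates $s_0$ to $s_2$, and $(c_{\ell_2}\vee c_{\ell_3})\wedge z$ relates $s_1$ to $s_3$. So the left side of C6 relates $s_0$ to $s_3$. These vertices differ on $z$, which contradicts C6.

For a horizontal port $h$ and a vertical port $v$, let $G_{hv}$ be the graph on $X$ formed by the edges of these two ports. Its components are paths, possibly without edges, and even cycles of length at least $4$. Every edge belongs to two of the four graphs $G_{hv}$. Call it \emph{open} if, in at least one of these two graphs, it does not lie on a $4$-cycle. Let $\delta_1$ be the number of open edges, $\delta_2$ the number of unlabelled edges, and $\delta=\delta_1+\delta_2$.

A vertex is \emph{bad} if it lies on an open or unlabelled edge. It is \emph{good} if it is neither bad nor isolated, and \emph{safe} if it and all its neighbours are good. There are at most $2\delta$ bad vertices, so at most $8\delta$ good vertices are not safe.

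A good vertex has an edge of every port. Indeed, if it has a horizontal edge, the two $4$-cycles through that edge provide both vertical edges, and symmetrically a vertical edge provides both horizontal edges. The labels of the four edges are distinct two-element sets, and they intersect pairwise by P2. Four such sets have exactly one common element. We call it the \emph{type} of the vertex, and speak accordingly of the tile and the sides of a good vertex.

Adjacent good vertices have different types. Otherwise we could extend the edge between them at both ends, using two further ports, and contradict P3. Hence the label of an edge between good vertices consists of their two types.

For a good vertex $s$ of type $(t,i,j)$, let $R(s)$, $R^-(s)$, $U(s)$ and $U^-(s)$ be its neighbours through the ports $\hh_i$, $\hh_{i+1}$, $\vv_j$ and $\vv_{j+1}$, respectively. The definition of labels gives the first two of the following properties.
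\begin{enumerate}[label=(P\arabic*),start=4]
\item If $R(s)$ is good, it has a type $(t',i+1,j)$ with $(t,t')\in H$, and $R^-(R(s))=s$.
\item If $U(s)$ is good, it has a type $(t',i,j+1)$ with $(t,t')\in V$, and $U^-(U(s))=s$.
\item If $s$ is safe, then $R(U(s))=U(R(s))$.
\end{enumerate}
For P6, the component of $s$ in $G_{\hh_i\vv_j}$ is a $4$-cycle. By P4 and P5, both sides of the equation are the vertex opposite to $s$ on this cycle.

\medskip\noindent\textbf{Step 4: If there is no framed rectangle, the entailment holds.}
Assume that $T$ has no framed rectangle, and let $X$ be as in Step 3. Call a good vertex with a corner tile a \emph{corner}. We claim that there are at most $8\delta$ corners.

For a corner $o$, define vertices $o_{i,j}$ as follows. Let $o_{0,0}=o$. If $o_{i,0}$ is safe and its east side is not white, let $o_{i+1,0}=R(o_{i,0})$. If $o_{i,j}$ is safe and its north side is not white, let $o_{i,j+1}=U(o_{i,j})$. All these vertices are good, and we call their set the \emph{region} of $o$.

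By P4, P5 and the definitions of $H$ and $V$, the south side of $o_{i,j}$ is white exactly when $j=0$, and the west side of $o_{i,0}$ is white exactly when $i=0$. So the vertex $o_{i,j}$ determines $j$, $i$ and $o$: apply $U^-$ until the south side is white, and then apply $R^-$ until the west side is white. It follows that the construction terminates and that distinct corners have disjoint regions.

Suppose that all vertices in the region of $o$ are safe. Then its bottom row $o_{0,0},\dots,o_{k-1,0}$ ends with a white east side. Suppose that $o_{0,j},\dots,o_{k-1,j}$ are defined and that $R(o_{i,j})=o_{i+1,j}$ for $i<k-1$, as is the case for $j=0$. Consecutive tiles of this row form pairs in $H$, so its north sides are either all white or all non-white. In the second case the whole next row is defined, and by P6 its consecutive vertices are again linked by $R$.

Since the construction terminates, we reach a row whose north sides are all white. By the definition of $V$, all west sides of the first column and all east sides of the last column are white as well. The tiles of the region thus form a framed rectangle, contrary to our assumption. So every region contains a good vertex that is not safe, which proves the claim.

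An edge with a corner label either has a bad end, or has two good ends of which at least one is a corner. There are therefore at most $4\cdot2\delta+4\cdot8\delta=40\delta$ such edges.

Let $E$ be the number of edges of $G$. By C3, $d(a_{\pi\omega})$ is the number of edges that are classes of $a_{\pi\omega}$. So $\sum_{a\in A}d(a)$ is the total weight of the edges, and P1 gives
\begin{equation}\label{eq:a}
\sum_{a\in A}d(a)\ \le\ 2mE-(m-2)\delta_2+40(\delta_1+\delta_2)\ \le\ 2mE+40\delta_1.
\end{equation}
By C2, the variable $b_{hv}$ is constant on each component of $G_{hv}$. Hence $d(b_{hv})$ is at least the sum, over these components, of the number of vertices minus one. A component with $k$ edges contributes $k$ if it is a path and $k-1$ if it is a cycle. This equals $\frac34k$ for a $4$-cycle, and is at least $\frac56k=(\frac34+\frac1{12})k$ in all other cases. Every edge lies in two of the four graphs, so
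\begin{equation}\label{eq:b}
\sum_{b\in B}d(b)\ \ge\ \frac32E+\frac1{12}\delta_1.
\end{equation}
Since $m\ge512$, inequalities \eqref{eq:a} and \eqref{eq:b} yield
\begin{equation}\label{eq:key}
\frac{3}{|A|}\sum_{a\in A}d(a)\ \le\ \frac38E+\frac{15}{2m}\delta_1\ \le\ \frac38E+\frac1{48}\delta_1\ \le\ \frac1{|B|}\sum_{b\in B}d(b).
\end{equation}

Now suppose that $X$ satisfies all of $\Sigma$, and let $N=|X|=|X[xy]|$. The atoms $\loc_{3\varepsilon}(b,y)$ give $d(b)\le3\varepsilon N$ for all $b\in B$. By \eqref{eq:key}, some $a\in A$ has $d(a)\le\varepsilon N$. The atom $\loc_{4\varepsilon}(x,a)$ then gives
\[
|X[x]|\ \ge\ (1-4\varepsilon)|X[a]|\ \ge\ (1-4\varepsilon)(1-\varepsilon)N\ =\ (1-q)|X[xy]|.
\]
Thus $\Sigma\models\loc_q(x,y)$.

\medskip\noindent\textbf{Step 5: If there is a framed rectangle, the entailment fails.}
Take a framed $k_1\times k_2$ rectangle with no white inner side. Choose a positive multiple $n$ of $4k_1k_2$ such that $N=mn^2/\varepsilon$ is an integer. Repeating the rectangle gives a map $t\colon\Z_n^2\to T$ whose horizontally and vertically consecutive pairs lie in $H$ and $V$, respectively. At least $16$ positions carry a corner tile.

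We define equivalence relations on a set of $N$ vertices. The team $X$ has one assignment for each vertex, which maps each variable to the class of that vertex. The vertices are the $4mn^2=4\varepsilon N$ elements of $\Omega\times\Z_n^2$ and $(1-4\varepsilon)N$ isolated vertices.

The vertex $(g,i,j)$ is given the type $(t(i,j),\,i\bmod4,\,j\bmod4)$. It is joined to $(g,i+1,j)$ by an edge of port $\hh_i$ and to $(g,i,j+1)$ by an edge of port $\vv_j$. Thus there is one torus for each $g\in\Omega$. Each edge is labelled with the set of the types of its ends.

Let $y$ be equality. Let $z$ have the value $i+j\bmod2$ on $(g,i,j)$ and the value $0$ on the isolated vertices. Let $b_{hv}$ be $e_h\vee e_v$. The classes with more than one element of the relations $e_\pi$, $c_\ell$ and $a_{\pi\omega}$ are as follows:
\begin{itemize}
\item for $e_\pi$, the edges of port $\pi$;
\item for $c_\ell$, the edges with label $\ell$;
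\item for $a_{\pi\omega}$, the edges of port $\pi$ whose label $\ell$ and torus $g$ satisfy $\omega\in W_\ell+g$.
\end{itemize}

Conditions C1--C3 are immediate. For C4, suppose that two distinct vertices are related by $a_{\pi\omega}$ for all $\omega\in S$. Then they form an edge of port $\pi$, and $S$ lies in a codeword of its label. This is the label named in C4. For C5, edges with disjoint labels have no common end, and the two ends of an edge differ on $z$.

For C6, each edge labelled $\ell_1$, $\ell_2$ or $\ell_3$ has an end of the common type. Distinct vertices of the same type in one torus have distance at least $4$. So these edges form vertex-disjoint stars, each with at most one edge of each label. On a full star with centre $s$ and leaves $s_1,s_2,s_3$, where $ss_i$ has label $\ell_i$, the two terms intersected in C6 have the classes
\[
\{s_1,s_2\},\{s,s_3\}\qquad\text{and}\qquad\{s_2,s_3\},\{s,s_1\}.
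\]
Their intersection is equality. Omitting edges only makes the relations smaller, so C6 holds. We interpret the auxiliary variables as in Step 1.

The relation $b_{hv}$ partitions every torus into squares of four vertices. Hence $d(b)=\frac34\cdot4\varepsilon N=3\varepsilon N$ for all $b\in B$, and the atoms $\loc_{3\varepsilon}(b,y)$ hold.

Next, fix $a_{\pi\omega}$. The torus $\Z_n^2$ has $n^2/2$ edges of port $\pi$. They cover all positions, so at least two of them have a corner label. An edge with label $\ell$ gives a class of $a_{\pi\omega}$ in exactly $|W_\ell|$ of the $4m$ tori. Therefore
\[
d(a)\ \ge\ 2m\cdot\frac{n^2}{2}+2\ =\ \varepsilon N+2\qquad\text{for all }a\in A.
\]

It remains to define $x$. Let $r=\lceil(1-q)N\rceil-1$, so that $1\le r\le(1-4\varepsilon)N$. Let $r-1$ of the isolated vertices be singleton classes of $x$, and let all other vertices form one class. Every $a\in A$ then determines $x$, so $|X[xa]|=|X[a]|\le(1-\varepsilon)N-2$. Since $2(1-4\varepsilon)\ge1$,
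\[
(1-4\varepsilon)|X[xa]|\ \le\ (1-q)N-1\ \le\ r\ =\ |X[x]|.
\]
Thus $X\models\Sigma$. However, $|X[x]|=r<(1-q)N=(1-q)|X[xy]|$, so $X\not\models\loc_q(x,y)$.
\end{proof}

\corUndec*
\begin{proof}[Proof of Corollary~\ref{cor}]
Part (a) holds because a $\Pi^0_1$-complete set is not recursively enumerable. For (b), consider the inequality
\[
3|B|\sum_{a\in A}\bigl(|X[y]|-|X[a]|\bigr)\ \le\ |A|\sum_{b\in B}\bigl(|X[y]|-|X[b]|\bigr)
\]
over teams satisfying $\Gamma\cup\{\loc_{1/2}(z)\}$. If $T$ has no framed rectangle, it holds by \eqref{eq:key}. Otherwise it fails in the team of Step 5, where $3d(a)>d(b)$ for all $a\in A$ and $b\in B$.
\end{proof}

\end{document}
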